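\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sref}[1]{\S\ref{#1}}

\title{Finite Channel Convolutional Kernels Can Be Exponentially\\ Better than their Infinite Channel Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The covariance of a random convolutional neural network (CNN) can be estimated by averaging over $M$ networks with $n$ channels each. Novak et al.\ (2019) proposed this Monte Carlo kernel as an approximation to the infinite channel Gaussian process (GP), left its bias uncomputed, and used $Mn$ as its effective sample size. We prove that this bias can be worth exponentially many training examples. Take a ReLU CNN with three-pixel filters, unit stride, Gaussian parameters and no pooling. At depth $n\log n$ and with a large prior variance $\sigma_b^2$, GP regression with the Monte Carlo kernel learns every symmetric function of $d$ bits in time polynomial in $d$. More generally, it learns networks whose filters are sparse in the Fourier basis. For one symmetric function, the infinite channel kernel needs $2^{d-1}$ examples at any depth. So does the Monte Carlo kernel of a network without weight sharing, at any width.

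We also compute the finite channel kernel for large $\sigma_b$. When depth is proportional to channel count, it weights the spatial frequencies of the input by geometric Brownian motions. In this regime, the ratio of channels to depth determines the exponent of the prior variance along the hard target, up to logarithms. For strided networks of logarithmic depth, a constant number of channels lets the kernel learn any fixed regular language, at any fixed prior variances. Finite CNNs can therefore outperform their GP limit exponentially without gradient descent and without feature learning.
\end{abstract}

\section{Introduction}

Infinitely wide random neural networks are Gaussian processes \citep{neal,lee,matthews}, which makes their priors over functions explicit. For convolutional networks this limit was derived by \citet{novak} and \citet{garriga}. It has an unexpected property: without pooling, it is the same for a CNN and for a locally connected network (LCN), which has no weight sharing.

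\citet{novak} also found that well-tuned finite CNNs beat their GP, while finite LCNs and fully connected networks (FCNs) do not. They asked how much of this gap comes from stochastic gradient descent (SGD) and how much from finite width. In a separate part of their paper, they estimated GP kernels by averaging over random finite networks. They observed that this estimator has a width-dependent bias, for which they had no formula, and which was small next to the variance in their experiments.

We show that these two matters are connected. The Monte Carlo bias is the difference between the prior covariance of a finite CNN and that of its limit. It retains an effect of weight sharing that the limit erases, and this effect can change the cost of learning from exponential to polynomial.

Our contributions are the following.
\begin{enumerate}
\item We prove an exponential separation between a finite channel CNN kernel and its own infinite channel limit (\sref{sec:main}). The architecture, prior, estimator and inference procedure are those of \citet{novak}. No hidden weight is trained. The same target remains exponentially hard for LCN and FCN kernels at every width (\sref{sec:lower}).
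\item We give an analytic form for the finite channel kernel, and hence for the dependence of the Monte Carlo bias on width, to leading order in $1/\sigma_b$ (\sref{sec:bias}). The formula holds at every limiting ratio of depth to channel count.
\item We show that the dependence on depth in our main theorem is optimal up to logarithms for this leading term (\sref{sec:sharp}).
\item For strided CNNs with arbitrary fixed variances and logarithmic depth, we show that the kernel with $n$ channels learns hierarchical functions with few states from $d^{O(n)}$ examples (\sref{sec:strided}).
\end{enumerate}

These are statements about polynomial versus exponential growth. Our exponents are large and we have not tried to reduce them. We do not claim that the effect accounts for the accuracy of any particular network on natural images.

\subsection{Related work}

Corrections to the GP limit in powers of $1/n$ were developed by \citet{yaida}. \citet{aitchison} showed that the empirical kernel of a finite CNN can fluctuate much more than that of an LCN. Later work explains the advantage of finite Bayesian CNNs through adaptation of this random kernel to the data \citep{naveh,aiudi}, and \citet{bassetti} proved a large deviation principle for it. In our setting nothing adapts, since the kernel is fixed before the data are seen. Averages of narrow networks were studied by \citet{littwin}, with an emphasis on reducing the variance of the tangent kernel.

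When depth is proportional to width, gradient norms in a ReLU FCN are log-normal \citep{hanin}, and suitably shaped networks have covariances that follow a diffusion \citep{li}. \citet{matveev} study deviations from the tangent kernel regime in CNNs under joint scaling. We borrow from \citet{hanin} the replacement of ReLU gates by independent coins, and from \citet{xiao} the Fourier diagonalization of the convolutional covariance map. A preference for Fourier sparsity is known for linear CNNs \emph{trained} by gradient descent \citep{gunasekar}. We find one in the prior covariance of a nonlinear CNN.

Published comparisons between networks with and without weight sharing give gains that are polynomial in the input size \citep{wang,lahoti,waber,mori}, as do those between kernels with and without averaging over translations \citep{mei}. The superpolynomial separation of \citet{malach} is due to locality, and their positive result also holds for LCNs. \citet{nachum} learn symmetric functions from an initialization designed for them. Our hard target and the use of sign symmetry come from \citet{abbe}, and the lower bound in \sref{sec:lower} is a standard dimension argument \citep[cf.][]{kamath}. The new results are the upper bounds and the analysis of the finite channel kernel. The argument of \sref{sec:strided} is close in spirit to the random automaton kernel of \citet{kontorovich} and to the prior mass estimates of \citet{buzaglo}.

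\section{The Monte Carlo kernel defines a second Gaussian process}

\subsection{Preliminaries}\label{sec:prelim}

\textbf{Network.} We follow \citet{novak} in using one-dimensional inputs with circular padding. An input $x\in[-1,1]^d$ has one channel and pixels $\alpha\in\mathbb Z_d$. Translations are $(T_\alpha x)_\beta=x_{\alpha+\beta}$. There are $L$ hidden layers with $n$ channels each, the nonlinearity is $\phi(z)=\max(z,0)$, and the pre-activations are
\begin{equation}\label{eq:net}
z^1_{i\alpha}(x)=b^1_i+\sum_{\beta=-1}^1\omega^1_{i\beta}\,x_{\alpha+\beta},\qquad
z^{l+1}_{i\alpha}(x)=b^{l+1}_i+\sum_{j=1}^n\sum_{\beta=-1}^1\omega^{l+1}_{ij\beta}\,\phi\big(z^l_{j,\alpha+\beta}(x)\big).
\end{equation}

\textbf{Prior.} The parameters $\theta$ are independent centered Gaussians. Each $b^l_i$ has variance $\sigma_b^2$. Each weight has variance $\sigma_\omega^2$ divided by the fan-in, which is $3$ in the first layer and $3n$ afterwards.

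\textbf{Kernels.} The last layer is flattened and read out by a Gaussian linear layer, so there is no pooling. Given independent draws $\theta_1,\dots,\theta_M$, the Monte Carlo kernel is
\begin{equation}\label{eq:mc}
\K_{n,M}(x,x')=\sigma_b^2+\frac{\sigma_\omega^2}{Mnd}\sum_{m=1}^M\sum_{i,\alpha}\phi\big(z^L_{i\alpha}(x;\theta_m)\big)\,\phi\big(z^L_{i\alpha}(x';\theta_m)\big).
\end{equation}
We call the resulting GP the MC-CNN-GP. We allow $M=\infty$, where $\K_{n,\infty}=\E\,\K_{n,1}$ is the prior covariance of the finite network. \citet{novak} proved that $\K_{n,1}$ converges in probability, as $n\to\infty$ at fixed depth, to the CNN-GP kernel $\K_\infty$. The \emph{Monte Carlo bias} is $\K_{n,\infty}-\K_\infty$.

\textbf{Inference.} The data are $P$ independent pairs $(x_j,y_j)$ with $|y_j|\le1$. The predictor $\mu$ is the GP posterior mean with noise variance $\sigma_\varepsilon^2$. It minimizes $\sum_j(f(x_j)-y_j)^2+\sigma_\varepsilon^2\|f\|_{\K}^2$ over the reproducing kernel Hilbert space (RKHS). We write $\err(f)=(\E(f(x)-y)^2)^{1/2}$ for the test error.

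\textbf{Conventions.} For functions, $\langle\cdot,\cdot\rangle$ is the inner product under the uniform measure on $\{\pm1\}^d$, and $\langle F,\K F\rangle=\E_{x,x'}F(x)\K(x,x')F(x')$. The letters $c,C,d_0$ denote positive absolute constants unless we say otherwise.

\subsection{Infinite channel kernels and unshared kernels need exponentially many examples}\label{sec:lower}

Let $d$ be even. For $x\in\{\pm1\}^d$ let $\nu(x)$ be the number of negative pixels, and define
\begin{equation}
Y(x)=(-1)^{\lfloor \nu(x)/2\rfloor}.
\end{equation}
This is a symmetric function, meaning that it depends only on $\sum_\alpha x_\alpha$.

\begin{theorem}\label{thm:lower}
Let $x$ be uniform on $\{\pm1\}^d$ and $y=Y(x)$. The following hold for every depth, filter size, nonlinearity and pair of variances for which the kernels are defined.
\begin{enumerate}
\item[(i)] For the CNN-GP without pooling, with any strides, $\E\,\err(\mu)^2\ge1-P2^{-d}$. The same bound holds for the Monte Carlo kernel of any LCN or FCN, for all $n$ and $M$.
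\item[(ii)] For the unit stride CNN-GP with global average pooling before the readout,
\[
\err(\mu)^2\ge1-2\big(P\,2^{-d}\,\K_\infty(\one,\one)/\sigma_\varepsilon^2\big)^{1/2},
\]
where $\K_\infty$ is the corresponding kernel without pooling.
\end{enumerate}
\end{theorem}

The proof is in \sref{pf:lower}. The kernels in (i) are unchanged in law if each pixel is multiplied by its own fixed sign. They cannot distinguish $Y$ from its $2^d$ sign-flipped copies, which are mutually orthogonal. A finite CNN lacks this symmetry, because flipping one pixel cannot be undone by flipping a shared weight.

\section{Finite channels reweight the frequencies of the input}\label{sec:bias}

Set $\sigma_\omega^2=2$, the critical value for ReLU. When $\sigma_b$ is large, most units are either always on or always off, and the kernel is close to an affine one. Everything nonlinear that the GP can learn comes from the remainder, which we now compute.

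Write $\hat x(\xi)=\frac1d\sum_\alpha x_\alpha e^{-2\pi\mathrm i\xi\alpha/d}$ for $\xi\in\mathbb Z_d$. Let $(B_\xi)_{\xi\in\mathbb Z_d}$ be a Brownian motion with covariance matrix $\Gamma$, and define $\Lambda_\xi$ by
\begin{equation}\label{eq:gbm}
\Gamma_{\xi\xi'}=1+2\cdot1_{\xi=\xi'}+2\cdot1_{\xi=-\xi'},\qquad
\Lambda_\xi(t)=\exp\big(B_\xi(t)-\tfrac12\Gamma_{\xi\xi}t\big).
\end{equation}

\begin{theorem}\label{thm:bias}
Let $d\ge4$ and $\sigma_\omega^2=2$. For all $n,L$ there is a function $\kappa_{n,L}$ such that, as $\sigma_b\to\infty$,
\begin{equation}\label{eq:expansion}
\K_{n,\infty}(x,x')=(L+1)\sigma_b^2+\frac2d\,x\cdot x'+\frac{\kappa_{n,L}(x-x')+o(1)}{\sigma_b}.
\end{equation}
If $n,L\to\infty$ with $L/n\to t\in[0,\infty)$, then for every $r\in\R^d$
\begin{equation}\label{eq:limit}
\frac{\kappa_{n,L}(r)}{\sqrt L}\longrightarrow\frac{2^{3/2}}{3\pi}\int_0^1\E\left[\frac{\big(\sum_\xi\Lambda_\xi(ta)\,|\hat r(\xi)|^2\big)^{3/2}}{\big(\int_0^a\Lambda_0(ta')\,da'\big)^{1/2}}\right]da .
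\end{equation}
\end{theorem}

The proof is in \sref{pf:bias}, where Equation~\ref{eq:kappa} gives $\kappa_{n,L}$ at finite $n$. At $t=0$ all $\Lambda_\xi$ equal one, and the limit is a multiple of the isotropic cubic spline kernel $\|x-x'\|^3$. For $t>0$ it is a mixture of cubic kernels, each of which measures distance in its own random spectral metric. Apart from one common factor, the weights of different pairs $\{\xi,-\xi\}$ are independent.

This independence is the contribution of weight sharing. Finite width noise perturbs every entry of a $d\times d$ covariance matrix. In an FCN the leading direction of that matrix is therefore uniformly random, and is exponentially unlikely to be near a prescribed vector. In a CNN, each convolution damps the entries that couple different frequencies. The noise accumulates only on the Fourier diagonal, and there are only about $d/2$ frequencies competing to dominate.

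\section{Finite channel kernels learn exponentially faster}

\subsection{Unit stride networks learn Fourier-sparse filters}\label{sec:main}

Let $\mathcal F_s$ be the class of functions
\begin{equation}\label{eq:class}
F(x)=\sum_{j=1}^{n}c_j\,\phi(w_j\cdot x+b_j),\qquad\sum_j|c_j|\le n,\quad\|w_j\|_1\le1,\quad|b_j|\le1,
\end{equation}
in which each $w_j$ has at most $s$ nonzero Fourier coefficients. Different terms may use different frequencies. We work in the range
\begin{equation}\label{eq:range}
\sigma_\omega^2=2,\qquad d\ge d_0,\qquad n\ge d^{10},\qquad d^5\log n\le L\le n\log n,
\end{equation}
and for a sufficiently large absolute constant $C_0$ we put
\begin{equation}
Q_s=\exp\Big(C_0\,s\,\frac nL\log^2n\Big).
\end{equation}

\begin{theorem}[Main result]\label{thm:main}
Assume Equation~\ref{eq:range} and let $s\ge1$. Let $\sigma_b\ge Q_s$, let $M,P\ge\sigma_b^{C}$, and let $\sigma_\varepsilon^2=P^{3/4}$. For every distribution on $[-1,1]^d\times[-1,1]$ and every $F\in\mathcal F_s$, the MC-CNN-GP satisfies
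\[
\err(\mu)\le\err(F)+1/n
\]
with probability at least $1-1/n$ over the networks and the data.
\end{theorem}

The proof is in \sref{pf:main}. At $L=\lfloor n\log n\rfloor$ we have $Q_s=n^{O(s)}$, so for fixed $s$ all resources are polynomial.

A symmetric function $\{\pm1\}^d\to[-1,1]$ is the restriction of a piecewise linear function of $\frac1d\sum_\alpha x_\alpha$, with $d$ pieces and slopes at most $d$. It therefore agrees on the cube with a member of $\mathcal F_1$ having $\sum_j|c_j|\le2d^2+1$. Taking $n=d^{10}$ gives the following.

\begin{corollary}\label{cor:sep}
For even $d\ge d_0$ there are $n,L,\sigma_b,M,P,\sigma_\varepsilon\le d^C$ such that, for each symmetric target $\{\pm1\}^d\to[-1,1]$ and each input distribution, the MC-CNN-GP reaches error $d^{-10}$ with probability at least $1-d^{-10}$. It uses $d^{O(1)}$ arithmetic operations. For the target $Y$ and uniform inputs, sending $n\to\infty$ or removing weight sharing raises the number of examples needed for expected squared error $1/2$ to at least $2^{d-1}$, however the other hyperparameters are retuned.
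\end{corollary}

\subsection{The ratio of channels to depth sets the exponent}\label{sec:sharp}

Let $Y^\circ$ be $Y$ minus its projection onto the affine functions. We will see that $\|Y-Y^\circ\|^2=(d+1)2^{-d}$. By Theorem~\ref{thm:bias}, the prior variance along $Y^\circ$ has a leading coefficient
\[
V_{n,L}=\lim_{\sigma_b\to\infty}\sigma_b\,\langle Y^\circ,\K_{n,\infty}Y^\circ\rangle .
\]

\begin{theorem}\label{thm:sharp}
Assume Equation~\ref{eq:range}, with $d$ even. Then
\[
\exp\Big(-C\,\frac nL\log^2n\Big)\le V_{n,L}\le n^6\exp\Big(-c\min\Big\{\frac nL,\,d\Big\}\Big).
\]
Moreover, for the task of Theorem~\ref{thm:lower}, with $M=\infty$ and $\sigma_\varepsilon^2\ge\tau^2/\sigma_b$ for a fixed $\tau>0$,
\[
\liminf_{\sigma_b\to\infty}\,\err(\mu)^2\ge1-(d+1)2^{-d}-2\sqrt{PV_{n,L}}/\tau .
\]
\end{theorem}

The proof is in \sref{pf:sharp}. Here $\tau^2$ is the noise variance in the units of the nonlinear part of the kernel. For $C\log n\le n/L\le d$, the theorem determines $\log(1/V_{n,L})$ to be $n/L$ within a factor $O(\log^2n)$.

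\subsection{Strided networks learn hierarchical functions at any fixed variances}\label{sec:strided}

Great depth and a large $\sigma_b$ are not needed if the network has strides and few channels. Let $d=2^L$ with $L\ge2$, and replace Equation~\ref{eq:net} by the CNN with filter size two and stride two. The last layer has one position, so the factor $1/d$ is dropped from Equation~\ref{eq:mc}.

Let $\mathcal S$ be a set of $v$ states that contains $\pm1$. A \emph{$v$-state hierarchical function} places the pixels at the leaves of a binary tree. A node at height $l$ receives the state $R_l(a,a')$, where $a,a'$ are the states of its children and $R_l:\mathcal S^2\to\mathcal S$. The output is a function of the root state with values in $[-1,1]$. Membership in a fixed regular language is an example, with the elements of its transition monoid as states. So is $Y$, with $v=4$.

\begin{theorem}\label{thm:strided}
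Fix any $\sigma_\omega,\sigma_b>0$. There is a constant $C$, depending only on them, with the following property. Let $n\ge v^2$, $0<\epsilon<1$, $M,P\ge(d/\epsilon)^{Cnv^4}$ and $\sigma_\varepsilon^2=P^{3/4}$. For every distribution on $\{\pm1\}^d\times[-1,1]$ and every $v$-state hierarchical function $F$, the strided MC-CNN-GP satisfies $\err(\mu)\le\err(F)+\epsilon$ with probability at least $1-\epsilon$.
\end{theorem}

The proof is in \sref{pf:strided}. Thus $Y$ is learned from polynomially many examples at \emph{every} fixed $n\ge16$, and needs $2^{d-1}$ examples at $n=\infty$.

\section{Discussion}

\subsection{Draws and channels are not interchangeable}

There are two ways to send $Mn$ to infinity at fixed depth. Increasing $n$ gives the CNN-GP, to which Theorem~\ref{thm:lower} applies. Increasing $M$ preserves Theorems~\ref{thm:main} and~\ref{thm:strided}. Comparing kernel matrices in a relative norm need not reveal the difference. By Equation~\ref{eq:expansion}, the mean kernels for two channel counts differ by a relative amount $O(\sigma_b^{-3})$.

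\subsection{Weight sharing can matter in a Gaussian process limit, in the absence of pooling}

The $M$ draws together form one CNN with $Mn$ channels, divided into $M$ groups that are joined only by the readout. Its output is a normalized sum of $M$ independent terms. By the central limit theorem, as $M\to\infty$ it converges to the GP with kernel $\K_{n,\infty}$. This is a Bayesian CNN with infinitely many channels and no pooling, and it differs exponentially from its unshared counterpart. The identity between CNN-GPs and LCN-GPs thus depends on each unit receiving input from many channels.

\subsection{Finite width alone can separate a CNN from its Gaussian process}

Table~\ref{tab} has the qualitative pattern reported by \citet{novak}: finite width helps the CNN, and does not help the LCN or the FCN. Here the pattern arises with exact inference and fixed hidden weights. An advantage of a finite CNN over its infinite channel kernel is therefore not, by itself, evidence of feature learning or of a benefit from SGD.

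\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Kernel & Examples & Theorem\\
\midrule
CNN-GP & $\ge2^{d-1}$ & \ref{thm:lower}\\
CNN-GP with global average pooling & $\ge2^{d-4}\sigma_\varepsilon^2/\K_\infty(\one,\one)$ & \ref{thm:lower}\\
Monte Carlo LCN or FCN, any $n$ and $M$ & $\ge2^{d-1}$ & \ref{thm:lower}\\
\midrule
MC-CNN-GP, unit stride, $n=d^{10}$, $L=\lfloor n\log n\rfloor$ & $d^{O(1)}$ & \ref{thm:main}\\
MC-CNN-GP, stride two, $n\ge16$, $L=\log_2d$ & $d^{O(n)}$ & \ref{thm:strided}\\
\bottomrule
\end{tabular}
\caption{\textbf{Number of examples needed to learn $Y$ to squared error $1/2$.}}
\label{tab}
\end{table}

\section{Conclusion}

The prior covariance of a finite CNN is a kernel in its own right. It favors Fourier-sparse filters in deep unit stride networks and repeated rules in narrow strided ones, and in both cases it can be exponentially more useful than its infinite channel limit. Our formula for it and our sharpness result concern the leading order in $1/\sigma_b$. Extending them to fixed $\sigma_b$ remains open, as does measuring the effect on image data.

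\appendix

\section{The spectrum of a deep random CNN}

Throughout this section the network is that of Equation~\ref{eq:net}, with $\sigma_\omega^2=2$ and $d\ge4$. Matrix norms are operator norms.

\subsection{Setup}\label{sec:chain}

\textbf{Fourier basis.} Let $f_\xi=d^{-1/2}(e^{2\pi\mathrm i\xi\alpha/d})_\alpha$ and $\A(H)=\frac13\sum_{\beta=-1}^1T_\beta HT_\beta^\top$. The map $\A$ preserves the positive semi-definite order and sends diagonal matrices to diagonal matrices. It multiplies $f_\xi^*Hf_{\xi'}$ by $\frac13\big(1+2\cos(2\pi(\xi-\xi')/d)\big)$. This factor is $1$ for $\xi=\xi'$, and otherwise has modulus at most $1-4/d^2$.

\textbf{A Markov chain.} For a real positive semi-definite matrix $H_j$ put
\[
\lambda_j(\xi)=d\,f_\xi^*H_jf_\xi,\qquad D_j=\sum_\xi\frac{\lambda_j(\xi)}d f_\xi f_\xi^*,\qquad\rho_j=D_j^{-1/2}H_jD_j^{-1/2}.
\]
The matrices $D_j$ and $\rho_j$ are real, and $f_\xi^*\rho_jf_\xi=1$. Start from $H_0=\A(e_0e_0^\top)$, for which $\lambda_0\equiv1$, and set
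\begin{equation}\label{eq:chain}
H_{j+1}=\A\big(D_j^{1/2}\rho_j^{1/2}\,W_j\,\rho_j^{1/2}D_j^{1/2}\big),\qquad W_j=\frac2n\sum_{i=1}^n\gamma_{ji}\,g_{ji}g_{ji}^\top .
\end{equation}
Here the $g_{ji}\sim\N(0,I_d)$ and the fair coins $\gamma_{ji}\in\{0,1\}$ are all independent. Almost surely, either all $\lambda_j(\xi)$ are positive or $H_j=0$. In the second case we set $\rho_j=I$. We have
\[
\lambda_{j+1}(\xi)=\lambda_j(\xi)X_j(\xi),\qquad X_j(\xi)=f_\xi^*\rho_j^{1/2}W_j\rho_j^{1/2}f_\xi .
\]
Given the past, $X_j(\xi)$ has mean one, and Wick's formula gives
\begin{equation}\label{eq:cov}
n\operatorname{Cov}\big(X_j(\xi),X_j(\xi')\big)=1+2|f_\xi^*\rho_jf_{\xi'}|^2+2|f_\xi^*\rho_jf_{-\xi'}|^2\le5 .
\end{equation}
Hence $\E\lambda_j(\xi)=1$ and $\E\lambda_j(\xi)^2\le e^{5j/n}$. Note that $\tr H_j=\frac1d\sum_\xi\lambda_j(\xi)$. Finally, let $q_l=\sum_{j<l}\lambda_j(0)$, so that $q_l\ge1$ and $\E q_l=l$.

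\textbf{Comparing Gaussians.} If $a\Sigma'\preceq\Sigma\preceq b\Sigma'$ are $d\times d$ matrices with $a>0$, inspection of the densities on their common range gives, as measures,
\begin{equation}\label{eq:compare}
(a/b)^{d/2}\,\N(0,a\Sigma')\le\N(0,\Sigma)\le(b/a)^{d/2}\,\N(0,b\Sigma').
\end{equation}

\subsection{The chain describes the linearized network}

The value $\bar z^l_i=z^l_{i\alpha}(0)$ does not depend on $\alpha$. Define $\tilde z$ by Equation~\ref{eq:net}, with $\phi$ in channel $(l,i)$ replaced by multiplication by the gate $1_{\bar z^l_i>0}$. Then
\[
\tilde z^l_{i\alpha}(x)=\bar z^l_i+u^l_i\cdot T_\alpha x
\]
for some $u^l_i\in\R^d$. Let $\Omega_l$ be the event that $|\bar z^k_i|>\|u^k_i\|_1$ for all $k<l$ and all $i$.

\begin{lemma}\label{lem:linear}
(i) The pair $(\bar z^l_i,u^l_i)$ has the law obtained by running the chain and then drawing independently $\bar z\sim\N(0,\sigma_b^2q_l)$ and $u\sim\N(0,2H_{l-1})$.

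(ii) On $\Omega_l$ we have $z^l=\tilde z^l$ on all of $[-1,1]^d$. Moreover $\Prob(\Omega_l^c)\le nl\sqrt{2d}/\sigma_b$.
\end{lemma}

\begin{proof}
(i) Given the earlier layers, the channels $\tilde z^k_i$ are i.i.d.\ centered Gaussian functions of $(\alpha,x)$. Their covariance is determined by $\sum_j1_{\bar z_j^{k-1}>0}\,\tilde z^{k-1}_j\otimes\tilde z^{k-1}_j$. Negating $\tilde z^k_i$ preserves its conditional law and its tensor square, and flips its gate. So the gate is a fair coin, conditionally independent of the tensor square. The sequence of conditional covariances, and hence the law of $\tilde z^l_i$, is therefore unchanged if all gates are replaced by fair coins independent of the parameters. Make this replacement, and take $i=1$.

For $0\le j<l$ define $p^j_i\in\R^d$ by $p^j_{i\alpha}=\partial\tilde z^l_{10}/\partial\tilde z^{l-j}_{i\alpha}$, and let $G_j=\sum_ip^j_i(p^j_i)^\top$. Then $G_0=e_0e_0^\top$. By the chain rule, given $p^0,\dots,p^j$, the $p^{j+1}_i$ are independent, and each is a fair coin times a $\N(0,\frac2n\A(G_j))$ vector. So $(\A(G_j))_j$ has the law of $(H_j)_j$. In the same way, the first layer weights make $u^l_1$ conditionally $\N(0,2\A(G_{l-1}))$. Lastly,
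\[
\bar z^l_1=\sum_{j<l}\sum_ib^{l-j}_i\,(\one\cdot p^j_i),
\]
where the $b$'s are independent of all weights and coins. Its conditional variance is $\sigma_b^2\sum_{j<l}\one^\top G_j\one=\sigma_b^2q_l$.

(ii) On $\Omega_l$, induction over layers shows that no unit below layer $l$ changes sign on $[-1,1]^d$. For the probability, $b^k_i$ is independent of $(u^k_i,\bar z^k_i-b^k_i)$. Hence $\Prob(|\bar z^k_i|\le\|u^k_i\|_1)\le\E\|u^k_i\|_1/\sigma_b\le\sqrt{2d}/\sigma_b$, because $\E\|u^k_i\|^2=2$ by (i). A union bound finishes the proof.
\end{proof}

\subsection{Convolution decouples the frequencies}

Let $\Xi\subseteq\mathbb Z_d$ be closed under negation, and let $\Pi=\sum_{\xi\in\Xi}f_\xi f_\xi^*$, a real projection. Write $\Prob_\delta$ for the law under which the $g_{ji}$ in Equation~\ref{eq:chain} are $\N(0,I+\delta\Pi)$, so that $\Prob_0=\Prob$. Under $\Prob_\delta$, the conditional mean of $X_j(\xi)$ is
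\[
m_j(\xi)=1+\delta\,\|\Pi\rho_j^{1/2}f_\xi\|^2\in[1,1+\delta].
\]
Let $\G_\eta$ be the event that $\|W_j-I\|\le\eta$ for all $j<L$.

\begin{lemma}\label{lem:chain}
Let $0<\eta\le1/8$ and $0\le\delta\le\eta/2$. For $j\le L$ put $Z_j(\xi)=\log\lambda_j(\xi)-\sum_{k<j}\log m_k(\xi)$.
\begin{enumerate}
\item[(i)] $\Prob_\delta(\G_\eta^c)\le2L\,9^de^{-cn\eta^2}$.
\item[(ii)] On $\G_\eta$ we have $\|\rho_j-I\|\le d\big(e^{-4j/d^2}+\frac34\eta d^2\big)$.
\item[(iii)] For $|\vartheta|\le cn$ we have $\E_\delta\big[1_{\G_\eta}e^{\vartheta Z_j(\xi)}\big]\le\exp\big(C(\vartheta^2+|\vartheta|)L/n\big)$.
\item[(iv)] If $CL/n\le a\le L$, then $\Prob_\delta\big(\G_\eta,\ |Z_j(\xi)|>a\big)\le2e^{-ca^2n/L}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\E_\delta W_j=I+\delta\Pi$. For a unit vector $e$, the quantity $e^\top W_je$ is an average of $n$ independent variables with bounded sub-exponential norm. Apply Bernstein's inequality on a $\frac14$-net of the sphere with at most $9^d$ points \citep[Theorem 2.8.1 and \S4.4]{vershynin}, and take a union bound over $j$.

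(ii) Before $\A$ is applied in Equation~\ref{eq:chain}, inserting $W_j$ changes the Fourier entry $(\xi,\xi')$ of $H_j$ by at most $\eta\sqrt{\lambda_j(\xi)\lambda_j(\xi')}/d$. For $\xi\ne\xi'$, the numbers $\varrho_j=|f_\xi^*\rho_jf_{\xi'}|\le1$ therefore satisfy
\[
\varrho_{j+1}\le\Big(1-\frac4{d^2}\Big)\frac{\varrho_j+\eta}{1-\eta}\le\Big(1-\frac4{d^2}\Big)\varrho_j+3\eta .
\]
Iterate, and bound the operator norm by $d$ times the largest entry.

(iii) Given the past, $U=X_k(\xi)/m_k(\xi)-1$ is an average of $n$ independent centered variables with bounded sub-exponential norm. Thus $\E e^{2\vartheta U}\le e^{C\vartheta^2/n}$ for $|\vartheta|\le cn$. Bernstein's inequality also gives $\E[e^{c'nU^2}1_{|U|\le1/2}]\le C$ for some absolute $c'>0$. By Jensen's inequality, $\E[e^{2|\vartheta|U^2}1_{|U|\le1/2}]\le e^{C|\vartheta|/n}$. For $|U|\le\frac12$ we have $|\log(1+U)-U|\le U^2$, so Cauchy--Schwarz yields
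\[
\E\big[(1+U)^\vartheta1_{|U|\le1/2}\big]\le\exp\big(C(\vartheta^2+|\vartheta|)/n\big).
\]
On $\G_\eta$ every step has $|U|\le\frac12$. Multiply these conditional bounds over $k<j$.

(iv) Apply Markov's inequality to (iii) with $\vartheta=\pm c''an/L$, for a small absolute $c''$.
\end{proof}

In the range of Equation~\ref{eq:range} we take $\eta=d^{-4}$ and write $\G=\G_\eta$. Then $n\eta^2\ge n^{1/5}\ge d^2$. For $d\ge d_0$, parts (i) and (ii) become
\begin{equation}\label{eq:good}
\Prob_\delta(\G^c)\le e^{-d},\qquad\text{and on }\G:\quad\|\rho_j-I\|\le1/d\ \text{ for all }d^3\le j\le L .
\end{equation}

\section{Proofs of the theorems}

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

Let $\chi_S(x)=\prod_{\alpha\in S}x_\alpha$. We have
\begin{equation}\label{eq:Y}
Y(x)=\operatorname{Re}\big[(1-\mathrm i)\,\mathrm i^{\nu(x)}\big],\qquad\mathrm i^{\nu(x)}=\prod_\alpha\Big(\frac{1+\mathrm i}2+\frac{1-\mathrm i}2x_\alpha\Big)=\prod_\alpha e^{\mathrm i\pi(1-x_\alpha)/4}.
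\end{equation}
So $\langle Y,\chi_S\rangle=2^{(1-d)/2}\cos\big(\pi(d-2|S|-1)/4\big)$, which equals $\pm2^{-d/2}$ because $d$ is even.

(i) The CNN-GP recursion without pooling uses only covariances between equal positions \citep[\S3.1]{novak}. Its starting values are $x_\alpha x'_\alpha$, $x_\alpha^2$ and $x_\alpha'^2$. So the kernel is unchanged when the same pixels are negated in $x$ and $x'$. In an LCN or FCN, such a negation is undone by negating the first layer weights attached to those pixels, which preserves the prior.

In both cases the law of the subspace spanned by $\K(\cdot,x_1),\dots,\K(\cdot,x_P)$ is invariant under pixel negations. The expectation of the orthogonal projection onto it commutes with all negations. It is therefore diagonal in the basis $(\chi_S)$, and its trace is at most $P$. So the projection of $Y$ has expected squared norm at most $P2^{-d}$. Since $\mu$ lies in the subspace, (i) follows.

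(ii) Comparing $\mu$ with the zero function gives $\|\mu\|_\K^2\le P/\sigma_\varepsilon^2$. Hence, for every kernel and every $F$,
\begin{equation}\label{eq:align}
\langle\mu,F\rangle\le\|\mu\|_\K\langle F,\K F\rangle^{1/2}\le\big(P\langle F,\K F\rangle/\sigma_\varepsilon^2\big)^{1/2}.
\end{equation}
By translation equivariance, the pooled kernel of \citet[\S3.2]{novak} equals $\frac1d\sum_\alpha\K_\infty(x,T_\alpha x')$. Since $Y$ is translation invariant, its quadratic form at $Y$ equals $\langle Y,\K_\infty Y\rangle$. The kernel $\K_\infty$ is diagonal in the basis $(\chi_S)$, with trace $\K_\infty(\one,\one)$. So this form equals $2^{-d}\K_\infty(\one,\one)$. Now use $\err(\mu)^2\ge1-2\langle\mu,Y\rangle$. \qed

\subsection{Proof of Theorem \ref{thm:bias}}\label{pf:bias}

\textbf{An exact identity.} Let $S^l(x,x')$ be the covariance of $z^l_{1\alpha}(x)$ and $z^l_{1\alpha}(x')$ given the earlier layers, averaged over $\alpha$. Then
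\begin{equation}\label{eq:S}
S^1=\sigma_b^2+\frac{\sigma_\omega^2}d\,x\cdot x',\qquad S^{l+1}=\sigma_b^2+\frac{\sigma_\omega^2}{nd}\sum_{i,\alpha}\phi\big(z^l_{i\alpha}(x)\big)\phi\big(z^l_{i\alpha}(x')\big),
\end{equation}
and $S^{L+1}=\K_{n,1}$. Write $a_-=\max(-a,0)$. We have $\phi(z)\phi(z')+\phi(-z)\phi(-z')=zz'+(zz')_-$. The pre-activations are conditionally symmetric and $\sigma_\omega^2=2$, so
\[
\K_{n,\infty}(x,x')=(L+1)\sigma_b^2+\frac2d\,x\cdot x'+\frac1d\sum_{l=1}^L\sum_\alpha\E\big(z^l_{1\alpha}(x)\,z^l_{1\alpha}(x')\big)_- .
\]

\textbf{Large $\sigma_b$.} Fix $l,\alpha$, abbreviate the two pre-activations by $z,z'$, and let $r=x-x'$. We use
\[
\int_\R\big((b+a)(b+a')\big)_-\,db=|a-a'|^3/6 .
\]
Integrating over $b^l_1$, which is independent of $\Omega_l$ and $z-z'$, gives $\sigma_b\E[1_{\Omega_l^c}(zz')_-]\le\E[1_{\Omega_l^c}|z-z'|^3]$. The same holds for $\tilde z$. Both differences are bounded by $\|r\|$ times the product of the norms of the convolutions. This product has all moments and its law does not depend on $\sigma_b$. By Lemma~\ref{lem:linear}(ii), replacing $z$ by $\tilde z$ therefore changes $\sigma_b\E(zz')_-$ by $o(1)$.

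Lemma~\ref{lem:linear}(i), the bound $q_l\ge1$ and dominated convergence now give Equation~\ref{eq:expansion}, with
\begin{equation}\label{eq:kappa}
\kappa_{n,L}(r)=\frac1d\sum_{l=1}^L\sum_\alpha\E\,\frac{|u^l\cdot T_\alpha r|^3}{6\sqrt{2\pi q_l}}
=\frac{2^{3/2}}{3\pi d}\sum_{l=1}^L\sum_\alpha\E\,\frac{\big((T_\alpha r)^\top H_{l-1}T_\alpha r\big)^{3/2}}{\sqrt{q_l}},
\end{equation}
where $u^l\sim\N(0,2H_{l-1})$ given the chain.

\textbf{Proportional limit.} Take $\delta=0$ and $\eta=n^{-1/3}$ in Lemma~\ref{lem:chain}. Then $\Prob(\G_\eta^c)$ decays faster than any power of $n$, and $\rho_j\to I$ on $\G_\eta$ whenever $j,n\to\infty$.

By Equation~\ref{eq:cov}, the martingale $a\mapsto\sum_{j<aL}(X_j(\xi)-1)$, indexed by $\xi$, has predictable covariation converging in probability to $ta\,\Gamma$. Its increments have fourth moments $O(n^{-2})$, so the Lindeberg condition holds. By the martingale functional central limit theorem \citep[Theorem 7.1.4]{ethier}, it converges to $(B_\xi(ta))_\xi$. The same moment bound gives $\sum_{j<aL}(X_j(\xi)-1)^2\to ta\,\Gamma_{\xi\xi}$ uniformly in $a$, and $\sum_{j<L}|X_j(\xi)-1|^3\to0$, both in probability. Expanding the logarithm shows that the processes $\lambda_{\lfloor aL\rfloor}(\xi)$ converge jointly to $\Lambda_\xi(ta)$.

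Also $(T_\alpha r)^\top D_jT_\alpha r=\sum_\xi\lambda_j(\xi)|\hat r(\xi)|^2$. So for $l=\lceil aL\rceil$ with $a>0$, $\sqrt L$ times the last random variable in Equation~\ref{eq:kappa} converges in law to the one in Equation~\ref{eq:limit}.

It remains to justify taking expectations and summing. The numerator is at most $\|r\|^3(\tr H_{l-1})^{3/2}$. By Jensen's inequality, $\sqrt{l/q_l}\le\frac1l\sum_{j<l}\lambda_j(0)^{-1/2}$. Lemma~\ref{lem:chain}(iii) and H\"older's inequality then show that, on $\G_\eta$, $\sqrt l$ times the variable is bounded in $L^2$ uniformly in $l$ and $n$. Its expectation over $\G_\eta^c$ tends to zero uniformly in $l$, since $q_l\ge1$, $\E(\tr H_{l-1})^2$ is bounded, and $\sqrt L\,\Prob(\G_\eta^c)^{1/4}\to0$. So the expectations converge, and the Riemann sum is dominated by a multiple of $a^{-1/2}$. \qed

\subsection{Rare units suffice for regression}

The next lemma applies to both architectures. It combines a random feature argument \citep{rahimi} with a standard estimate for ridge regression \citep{smale}. Suprema are over the input domain.

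\begin{lemma}\label{lem:ridge}
Let $N\ge2$, $A\ge1$, and $F=\sum_{j\le N}c_j\psi_j$ with $\sum_j|c_j|\le N$. Suppose that $nd/\sigma_\omega^2\le N$, that $\sup_x\E\,\K_{n,1}(x,x)^2\le N$, and that for every $j$
\[
\Prob\Big(\sup_x\big|\phi(z^L_{10}(x))/A-\psi_j(x)\big|\le\epsilon_0\Big)\ge1/N .
\]
If $M,P\ge N^C$ and $\sigma_\varepsilon^2=P^{3/4}$, then with probability at least $1-1/N$,
\[
\err(\mu)\le\err(F)+\epsilon_0\sum_j|c_j|+1/N .
\]
\end{lemma}

\begin{proof}
Write $\K=\K_{n,M}$. By Chernoff's bound, except with probability $Ne^{-M/(8N)}\le1/(3N)$, each of the displayed events occurs in at least a fraction $1/(2N)$ of the draws. Let $\tilde\psi_j$ be the average of $\phi(z^L_{10})/A$ over those draws. For $M=\infty$, use the conditional expectation given the event. Reading off the coefficients in the feature expansion of Equation~\ref{eq:mc} gives $\|\tilde\psi_j\|_\K^2\le2N\,nd/\sigma_\omega^2\le2N^2$. So $\tilde F=\sum_jc_j\tilde\psi_j$ has norm at most $2N^2$ and is uniformly within $\epsilon_0\sum_j|c_j|$ of $F$. By the inequalities of Jensen and Markov, $k=1+\E_x\K(x,x)^2$ is at most $4N^2$, except with probability $1/(3N)$.

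Fix such a kernel and let $\zeta=\sigma_\varepsilon^2/P=P^{-1/4}$. Let $f_\zeta$ minimize $\err(f)^2+\zeta\|f\|_\K^2$. Then
\[
\err(f_\zeta)\le\err(\tilde F)+2N^2\sqrt\zeta,\qquad\|f_\zeta\|_\K^2\le1/\zeta .
\]
With $\hat\Sigma$ the empirical covariance operator on the RKHS, the normal equations give
\[
\mu-f_\zeta=(\hat\Sigma+\zeta)^{-1}\,\frac1P\sum_{j=1}^P\Big[\big(y_j-f_\zeta(x_j)\big)\K(\cdot,x_j)-\zeta f_\zeta\Big].
\]
The summands are independent and centered, and $(y-f_\zeta(x))^2\le2+2\K(x,x)/\zeta$. Hence $\E\|\mu-f_\zeta\|_\K^2\le4k/(\zeta^3P)=4kP^{-1/4}$. The squared $L^2$ norm of a function is at most $k$ times its squared RKHS norm. By Markov's inequality, except with probability $1/(3N)$, the $L^2$ distance from $\mu$ to $f_\zeta$ is at most $k\sqrt{12N}\,P^{-1/8}$. The triangle inequality finishes the proof.
\end{proof}

To check the moment hypothesis, use Equation~\ref{eq:S} with $x=x'$, or its strided analog, in which the average is over the positions of the current layer. Given the earlier layers, $S^{l+1}-\sigma_b^2$ is an average of $n$ independent terms with mean $\sigma_\omega^2S^l/2$. By Minkowski's inequality, each term has second moment at most $6(\sigma_\omega^2S^l/2)^2$. Therefore
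\begin{equation}\label{eq:moment}
\|S^{l+1}\|_{L^2}\le\sigma_b^2+\tfrac12\sigma_\omega^2\sqrt{1+6/n}\;\|S^l\|_{L^2},\qquad S^1\le\sigma_b^2+\sigma_\omega^2 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

Let $h=C_1\log n$, with $C_1\ge10$ a large absolute constant, and let $A=e^{2h/5}$. The constants $C_0$ and $d_0$ are chosen after $C_1$. The main step is to show that a single top layer unit has a substantial chance of computing any prescribed Fourier-sparse affine function.

\begin{lemma}\label{lem:key}
Assume Equation~\ref{eq:range} and $\sigma_b\ge Q_s$. Let $|b|\le1$ and $\|w\|_1\le1$, where $w$ has at most $s$ nonzero Fourier coefficients. Then
\[
\Prob\Big(\sup_{x\in[-1,1]^d}\big|z^L_{10}(x)/A-(w\cdot x+b)\big|\le n^{-3}\Big)\ge\frac1{Q_s\sigma_b}.
\]
\end{lemma}

\begin{proof}
Let $\Xi$ be the support of $\hat w$, or $\{0\}$ if $w=0$.

\textbf{1. Amplifying the frequencies in $\Xi$.} Take $\delta=h/(L-1)$. Since $L\ge d^5\log n$, we have $\delta\le d^{-4}/2$. On $\G$, Equation~\ref{eq:good} gives $\|\rho_j^{1/2}-I\|\le1/d$ for $j\ge d^3$. For these $j$, the quantity $\|\Pi\rho_j^{1/2}f_\xi\|^2$ is within $2/d$ of $1_{\xi\in\Xi}$. Thus
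\[
\Big|\sum_{j<L-1}\log m_j(\xi)-h\,1_{\xi\in\Xi}\Big|\le h\Big(\frac2d+\frac{d^3}{L-1}+\delta\Big)\le\frac h{20}.
\]
Since $L/n\le\log n$, Lemma~\ref{lem:chain}(iv) applies with $a=h/20$. Summed over $\xi$, its bound is at most $2d\,n^{-cC_1^2/400}\le\frac14$. So the event
\[
E=\G\cap\Big\{\big|\log\lambda_{L-1}(\xi)-h\,1_{\xi\in\Xi}\big|\le h/10\text{ for all }\xi\Big\}
\]
has $\Prob_\delta(E)\ge\frac12$. The relative entropy of the tilt over $L$ steps is
\[
\operatorname{KL}(\Prob_\delta\,\|\,\Prob)=\tfrac12nL|\Xi|\big(\delta-\log(1+\delta)\big)\le snh^2/L .
\]
The data processing inequality gives $\operatorname{KL}(\Prob_\delta\|\Prob)\ge\Prob_\delta(E)\log(1/\Prob(E))-\log2$. Hence $\Prob(E)\ge\frac14\exp(-2snh^2/L)$.

\textbf{2. Matching the filter.} Condition on a chain in $E$, and draw $(\bar z,u)$ as in Lemma~\ref{lem:linear}(i) with $l=L$. By Equations~\ref{eq:good} and~\ref{eq:compare}, the law of $u$ is at least $\frac13$ times the law of $u'\sim\N\big(0,2(1-1/d)D_{L-1}\big)$. The vectors $\Pi u'$ and $(I-\Pi)u'$ are independent.

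The second has mean squared norm at most $2e^{h/10}$, so its norm is at most $2e^{h/20}$ with probability at least $\frac12$. The first has $|\Xi|\le s$ principal variances, all in $[e^{0.9h}/d,\,e^{1.1h}]$. Its density is at least $e^{-1}(2\pi e^{1.1h})^{-s/2}$ on the centered ball of radius $2A$. That ball contains the unit ball around $Aw$, whose volume is at least $d^{-s/2}$. So $\|\Pi u'-Aw\|\le1$ with probability at least $e^{-sh}$. Altogether,
\[
\Prob\big(\|u-Aw\|\le3e^{h/20}\big)\ge p:=\tfrac1{24}\exp\big(-2snh^2/L-sh\big).
\]

\textbf{3. Matching the offset.} By Markov's inequality, $\Prob(q_L>2L/p)\le p/2$. Given the chain and $u$, we have $\bar z\sim\N(0,\sigma_b^2q_L)$. As $\sigma_b\ge A+1$ and $q_L\ge1$, the event $|\bar z-Ab|\le1$ has conditional probability at least $1/(3\sigma_b\sqrt{q_L})$. By Lemma~\ref{lem:linear}(i), in the actual network,
\[
\Prob\big(\|u^L_1-Aw\|\le3e^{h/20},\ |\bar z^L_1-Ab|\le1\big)\ge\frac{p^{3/2}}{9\sqrt L\,\sigma_b}\ge\frac{2n^3}{Q_s\sigma_b}.
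\]
The last inequality holds for large $C_0$, because $\log n\le(n/L)\log^2n$. On this event, for all $x$,
\[
\big|\tilde z^L_{10}(x)/A-(w\cdot x+b)\big|\le\big(1+3\sqrt d\,e^{h/20}\big)/A\le n^{-3}.
\]

\textbf{4. Removing the linearization.} The parameter $b^L_1$ is independent of $\Omega_L$ and of $\bar z^L_1-b^L_1$. So Lemma~\ref{lem:linear}(ii) gives
\[
\Prob\big(\Omega_L^c,\ |\bar z^L_1-Ab|\le1\big)\le\frac{nL\sqrt{2d}}{\sigma_b^2}\le\frac{n^3}{Q_s\sigma_b}.
\]
On $\Omega_L$ we have $z^L=\tilde z^L$. Subtracting the two probabilities proves the lemma.
\end{proof}

To prove the theorem, note that $\sigma_b\ge Q_s\ge n^{C_0}$. Equation~\ref{eq:moment} gives
\[
\E\,\K_{n,1}(x,x)^2\le e^{6L/n}\big((L+1)\sigma_b^2+2\big)^2\le\sigma_b^5 .
\]
Since $\phi$ is homogeneous and $1$-Lipschitz, Lemma~\ref{lem:key} verifies the remaining hypothesis of Lemma~\ref{lem:ridge}, with $\psi_j=\phi(w_j\cdot x+b_j)$, $\epsilon_0=n^{-3}$ and $N=\sigma_b^5$. The excess error is at most $n^{-2}+1/N\le1/n$. \qed

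\subsection{Proof of Theorem \ref{thm:sharp}}\label{pf:sharp}

The coefficients computed in \sref{pf:lower} give $\|Y-Y^\circ\|^2=(d+1)2^{-d}$. Projecting away the affine functions gives $\err(\mu)^2\ge\|Y^\circ\|^2-2\langle\mu,Y^\circ\rangle$. The last claim of the theorem now follows from Equation~\ref{eq:align}.

\textbf{Lower bound on $V_{n,L}$.} Write $Y=\sum_jc_j\psi_j$ as a member of $\mathcal F_1$. Since $\langle Y,Y^\circ\rangle\ge\frac12$, some $j$ has $|\langle\psi_j,Y^\circ\rangle|\ge1/(2n)$. By Lemma~\ref{lem:key}, $|\langle\phi(z^L_{10}),Y^\circ\rangle|\ge1/(4n)$ with probability at least $1/(Q_1\sigma_b)$. Therefore
\[
\langle Y^\circ,\K_{n,\infty}Y^\circ\rangle=\frac2{nd}\sum_{i,\alpha}\E\langle\phi(z^L_{i\alpha}),Y^\circ\rangle^2\ge\frac1{8n^3d\,Q_1\sigma_b},
\]
and $V_{n,L}\ge Q_1^{-2}$.

\textbf{Upper bound on $V_{n,L}$.} Let $\Psi(u)=\E_x[Y^\circ(x)e^{\mathrm iu\cdot x}]$. Insert the identity
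\[
|z|^3=\frac{12}\pi\int_0^\infty\Big(\cos(az)-1+\frac{a^2z^2}2\Big)\frac{da}{a^4}
\]
into the first form of Equation~\ref{eq:kappa}. The polynomial terms vanish against $Y^\circ(x)Y^\circ(x')$, because $Y^\circ$ is orthogonal to the affine functions. Using $q_l\ge1$ and the translation invariance of $Y^\circ$, we obtain
\begin{equation}\label{eq:fourier}
V_{n,L}\le\sum_{l=1}^L\int_0^\infty\E|\Psi(au^l)|^2\,\frac{da}{a^4}.
\end{equation}
We bound the integrand in two ways. First, orthogonality to the affine functions gives $|\Psi(u)|\le\frac12\E_x|Y^\circ(x)|(u\cdot x)^2\le\|u\|^2$. Since $\E\|u^l\|^4\le12\,\E(\tr H_{l-1})^2\le12n^5$, the integrand is at most $12n^5$.

Second, fix $j<L$. We claim that, except with probability $e^{-d}+2de^{-cn/L}$, there is a deterministic diagonal matrix $\Delta$ with
\begin{equation}\label{eq:diag}
\tfrac34\Delta\preceq H_j\preceq\tfrac32\Delta .
\end{equation}
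For $j\le d^3$ take $\Delta=\A^j(H_0)$. On $\G$, monotonicity of $\A$ places $H_j$ between $(1-d^{-4})^j\Delta$ and $(1+d^{-4})^j\Delta$. For $j>d^3$ take $\Delta=I/d$, and combine Equation~\ref{eq:good} with Lemma~\ref{lem:chain}(iv) for $\delta=0$ and $a=1/10$. If $L/n$ is too large for that lemma to apply, the claim is vacuous once $c$ is small enough.

By Equation~\ref{eq:Y},
\[
|\Psi(u)|^2\le2\prod_\alpha\cos^2(u_\alpha-\tfrac\pi4)+2\prod_\alpha\cos^2(u_\alpha+\tfrac\pi4)+2(d+1)2^{-d}.
\]
We have $\cos^2(z\mp\frac\pi4)=\frac12(1\pm\sin2z)$. So each product has mean exactly $2^{-d}$ under any centered Gaussian with diagonal covariance. When Equation~\ref{eq:diag} holds for $j=l-1$, Equation~\ref{eq:compare} shows that each product evaluated at $au^l$ has conditional mean at most $2^{-d/2}$, for every $a>0$. Consequently
\[
\sup_{a>0}\E|\Psi(au^l)|^2\le\epsilon_1:=Cd\,e^{-c\min\{n/L,\,d\}} .
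\]
Each integral in Equation~\ref{eq:fourier} is thus at most $\int_0^\infty\min\{12n^5,\epsilon_1a^{-4}\}\,da=\frac43(12n^5)^{3/4}\epsilon_1^{1/4}$. Summing over $l\le L\le n\log n$ proves the bound. \qed

\subsection{Proof of Theorem \ref{thm:strided}}\label{pf:strided}

Constants in this proof may depend on $\sigma_\omega$ and $\sigma_b$. In each layer $l<L$, label the first $v^2$ channels by the pairs $(a,a')\in\mathcal S^2$. Call layer $l$ \emph{correct} if, for every input and at every node of height $l$, the channel labeled by the states of the two children has activation in $[1,2]$, and all other channels have activation zero. We give conditions on the parameters that make every such layer correct.

\textbf{First layer.} For a channel $(a,a')\in\{\pm1\}^2$ with weights $\omega,\omega'$, require $a\omega,\,a'\omega'\in[2,2.25]$ and $b\in[-3,-2.5]$. For every other channel require $|\omega|,|\omega'|\le1$ and $b\le-2$. The layer is then correct, and these conditions have probability at least $e^{-Cn}$.

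\textbf{Layers $2\le l<L$.} Consider a channel $(a,a')$. Call its weight from channel $(e,e')$ of the left child \emph{matching} if $R_{l-1}(e,e')=a$, and \emph{conflicting} otherwise. Do the same for the right child with $a'$. Require $b\in[1.4,1.6]$, matching weights in $[-0.1,0.1]$, and conflicting weights at most $-2$. For an unlabeled channel, require $b\le-1$ and all weights from labeled channels in $[-0.1,0.1]$.

If layer $l-1$ is correct, exactly one channel of each child is active. The pre-activation of $(a,a')$ then lies in $[1,2]$ if both active weights match, and is at most $1.6+0.2-2<0$ otherwise. Unlabeled channels stay off. So layer $l$ is correct.

There are at most $2v^4$ conflicting weights, and each of their conditions has probability at least $e^{-Cn}$. There are $O(nv^2)$ other conditions, each with probability bounded below. So the conditions for this layer hold with probability at least $e^{-Cnv^4}$. Because the weights are shared, this cost is paid once per layer and not once per node.

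\textbf{Last layer.} Let $\epsilon_0=\epsilon/(2v^2)$, and let $\psi_{a,a'}$ be the indicator that the children of the root have states $(a,a')$. For the first channel of layer $L$, define matching and conflicting weights with respect to $(a,a')$. Require $b\in[1,1+\epsilon_0/2]$, matching weights in $[-\epsilon_0/8,\epsilon_0/8]$, and conflicting weights at most $-2$. Its activation is then within $\epsilon_0$ of $\psi_{a,a'}$ on every input.

All the conditions together have probability at least $e^{-Cnv^4L}\epsilon_0^{2v^2+1}$. The target $F$ is a combination of the $v^2$ functions $\psi_{a,a'}$ with coefficients in $[-1,1]$. Equation~\ref{eq:moment} gives $\E\,\K_{n,1}(x,x)^2\le d^C$. Since $L=\log_2d$, Lemma~\ref{lem:ridge} applies with $A=1$ and $N=(d/\epsilon)^{Cnv^4}$. The excess error is at most $v^2\epsilon_0+1/N\le\epsilon$. \qed

\end{document}
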